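# Anytime-Valid Certification of a Majority Answer without a Multiplicity Correction

Claude

*Autonomous unpublished manuscript*

## Abstract

Sampling many responses and aggregating their final answers improves a language model's output, and a sequential test can decide when enough have been drawn. The e-RWSC rule of Singh and Ray Chowdhury (2026) bets on every answer. It certifies that the $j$-th answer to appear has probability above $p$ once that answer's wealth reaches $j(j+1)/\alpha$. An answer named in advance would need only $1/\alpha$. We determine how much of this correction is necessary.

First, the error weights need not sum to one. For arbitrary predictable bets, only the largest $1/p$ weights count, and this is sharp. Second, for majorities ($p=1/2$), we give a rule that lowers an answer's threshold to exactly $1/\alpha$ once its early dissenters disagree with each other. The rule is valid for every $\alpha\le1/8$, every answer distribution and all predictable bets. It never stops later than e-RWSC. If there is a majority answer and at least two other answers, it stops at the very same step as the known-target test, except with probability polynomially small in $\alpha$. Third, for every $p$ and every nondegenerate distribution with a single dominant answer, we identify the optimal expected number of responses over all symmetric rules, up to an additive term that vanishes as $\alpha\to0$.

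## 1 Introduction

Inference-time methods such as self-consistency (Wang et al., 2023) and Best-of-$N$ buy accuracy with additional generations. The number of generations worth buying depends on the prompt, so it is natural to sample sequentially and stop when an answer is established. Singh and Ray Chowdhury (2026) call an answer $a$ *dominant* when its generation probability $\theta_a$ exceeds a threshold $p$, usually $1/2$. Their main theorem bounds by $\alpha$ the probability that e-RWSC ever certifies a non-dominant answer. It holds for all predictable bets, so an untrusted reward model can safely choose them.

The proof divides $\alpha$ among the answers with weights $1/(j(j+1))$. Even the first answer is then tested at level $\alpha/2$, and the third at level $\alpha/12$. The leading term of the sample size, $\log(1/\alpha)/d_{\mathrm{KL}}(\theta_a\|p)$, cannot be improved. The correction, however, is comparable to it at practical levels. At $\alpha=0.1$, the third answer must collect more than twice the log-evidence of an answer named in advance.

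Some such division looks unavoidable, because there may be infinitely many answers. But the answers share one unit of probability. Few of them can lie near $p$, and a bettor on any of the others plays an unfavorable game. Moreover, the responses that disagree with $a$ reveal how many answers could lie near $p$, and reading them uses up none of the evidence about $a$. These observations lead to three *contributions*.

***(i)*** We strengthen the main theorem of Singh and Ray Chowdhury by replacing the sum of all weights with the sum of the largest $1/p$ weights. In particular, the single threshold $1/(p\alpha)$ is valid for all answers at once. The bound is exact for integer $1/p$, and it shows that the worst-case error of e-RWSC at $p=1/2$ is $2\alpha/3$ (Section 2).

***(ii)*** For $p=1/2$ we remove the remaining factor of two. The rule **e-Split** uses the uncorrected threshold $1/\alpha$ for an answer whose first $t\approx\frac12\log_2(1/\alpha)$ dissenters are not unanimous. Its guarantee is non-asymptotic and has no slack in the level (Section 3).

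***(iii)*** We find the exact price of not knowing the target. It is a division of the level by an explicit integer $m(\theta)$, with upper and lower bounds that match to $o(1)$ responses. For majorities, $m(\theta)=1$ whenever the policy can produce at least three answers (Section 3.1).

**Related work.** Cordero-Encinar and Duncan (2025), Ota et al. (2026) and Agbeyegbe and Agbeyegbe (2026) study sequential certificates for the modal answer. Ota et al. fix the target beforehand and control unseen answers by a probability-weighted union bound, a close relative of our threshold $1/(p\alpha)$. Jain et al. (2022) identify the mode of $K$ categories at the optimal first-order rate, dividing the level by $K-1$. Agrawal et al. (2025) and Degenne and Serré (2026) give optimal rates for general sequential problems. First-order rates cannot detect a constant factor in the level, which is our subject. The same selection problem arises in randomized smoothing, where SER-RS (2026) extends likelihood-ratio e-processes to a class chosen from the samples. For fixed samples, Hung and Fithian (2019) verify a multinomial winner with only the correction needed for two categories.

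Several of our ingredients are known. Lemma 1 belongs to the theory of subfair casinos (Dubins and Savage, 1965), and its first part parallels the inequality $h(p^\gamma)\le h(p)^\gamma$ for increasing events (Grimmett, 1999, Chapter 2). We prove it for completeness. Exploiting conservative nulls (Zhao et al., 2019; Tian and Ramdas, 2021), estimating the number of nulls (Storey et al., 2004) and learning weights from held-out data (Ignatiadis and Huber, 2021) are established ideas in multiple testing. Hartog and Lei (2025) improve on weighted Bonferroni for general e-values by closed testing. Our contribution is the sharp budget, the uncorrected rule and the matching bounds that the multinomial structure makes possible.

## 2 Per-Answer Betting and the Weight Budget

### 2.1 Betting on every answer

Fix a prompt. The responses $y_1,y_2,\dots$ are i.i.d. draws from the policy. Each response determines a reward and a final answer $A_n$ in a countable set. Put
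$$\mathcal F_n=\sigma(y_1,\dots,y_n),\qquad \theta_a=\mathbb P(A_1=a),\qquad X_n^{(a)}=\mathbf 1\{A_n=a\}.$$
Only observed answers can be certified, so we discard those with $\theta_a=0$. Given $p\in(0,1)$, an answer is *null* if $\theta_a\le p$ and *dominant* otherwise. We write $\rho_a=\theta_a/p$, so that $\sum_a\rho_a=1/p$.

A *bet* is an $\mathcal F_{n-1}$-measurable variable $\lambda_n^{(a)}\in[0,1/p]$. The *wealth* of $a$ is the product
$$E_n^{(a)}=\prod_{i=1}^n\bigl(1+\lambda_i^{(a)}(X_i^{(a)}-p)\bigr) \tag{1}$$
(see Ramdas et al., 2023).

The rule e-RWSC restricts the bets to $[0,c/p]$ for some $c<1$, and starts betting on $a$ after its first appearance. It certifies $a$ when $\pi_{J(a)}E_n^{(a)}\ge1/\alpha$, where $J(a)$ is the rank of $a$ by first appearance and $\pi_j=1/(j(j+1))$.

For any certification criterion, let $V$ be the number of null answers that would be certified if sampling continued forever. Theorem 1 of Singh and Ray Chowdhury states that $\mathbb P(V\ge1)\le\alpha$ for e-RWSC. We bound $\mathbb E V$, which controls the error probability under any budget and any decision to stop.

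### 2.2 Only the largest weights count

Ville's inequality charges every null answer as though its probability were exactly $p$. The next lemma gives a discount to the others.

**Lemma 1 (Unfavorable bets).** *Let $X_n\in\{0,1\}$ be adapted to a filtration $(\mathcal G_n)$, with $\mathbb P(X_n=1\mid\mathcal G_{n-1})=\theta\in(0,p]$. Define $E_n$ by (1) from $(\mathcal G_n)$-predictable bets in $[0,1/p]$. Suppose that $\lambda_n=0$ for $n\le\sigma$, where $\sigma$ is an almost surely finite stopping time, and let $v\in(0,1)$ be $\mathcal G_\sigma$-measurable. Put $\rho=\theta/p$ and $Q=\mathbb P(\exists n: vE_n\ge1\mid\mathcal G_\sigma)$. Then:*

*(a) $Q\le v\rho^{\log v/\log p}$. In particular, $Q\le\rho v$ when $v\le p$.*

*(b) $Q\le v-(1-\rho)(1-v)\,p/(1-p)$ when $v\ge p$.*

For nonnegative weights $w=(w_a)$, define
$$\|w\|_{(1/p)}=\inf_{h\ge0}\Bigl\{\frac hp+\sum_a(w_a-h)_+\Bigr\}. \tag{2}$$
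If $1/p=k$ is an integer and $w_1\ge w_2\ge\cdots$, the infimum is attained at $h=w_k$ and equals $w_1+\dots+w_k$. Taking $h=0$ shows that it never exceeds $\sum_aw_a$.

**Theorem 1 (Weight budget).** *Fix $\alpha,p\in(0,1)$, any answer distribution and any bets. For each $a$, let $\sigma_a$ be an almost surely finite stopping time with $\lambda_n^{(a)}=0$ for $n\le\sigma_a$, and let $w_a\ge0$ be $\mathcal F_{\sigma_a}$-measurable. Certify $a$ when $w_aE_n^{(a)}\ge1/\alpha$. If $\|w\|_{(1/p)}\le1$ almost surely, then $\mathbb EV\le\alpha$.*

*Proof sketch.* For a nearly optimal $h$ in (2), Lemma 1 bounds the conditional error of a null answer by $\alpha\{h\rho_a+(w_a-h)_+\}$. Now sum, using $\sum_a\rho_a=1/p$. All complete proofs are in Appendix B.

**Remark 1.** The choice $w_a=\pi_{J(a)}$ recovers the theorem of Singh and Ray Chowdhury. Theorem 1 also allows weights with infinite sum, such as $w_a\equiv p$. For $p=1/k$ it allows $w_a=\pi_{J(a)}+1/(k(k+1))$, which lowers every threshold of e-RWSC and makes the thresholds bounded. A weight may also depend on the reward of the answer's first response.

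**Proposition 1 (Exact worst-case error).** *Let $p=1/k$ for an integer $k\ge2$, and let $w_1\ge w_2\ge\dots\ge0$ satisfy $\alpha w_1\le p$. Start betting on $a$ after its first appearance, and certify it when $w_{J(a)}E_n^{(a)}\ge1/\alpha$. The supremum of $\mathbb P(V\ge1)$ over answer distributions, $c<1$ and bets in $[0,c/p]$ equals $\alpha(w_1+\dots+w_k)$.*

For such weights, the condition of Theorem 1 is therefore necessary and sufficient. For e-RWSC at $p=1/2$, the worst-case error is $\alpha(\frac12+\frac16)=2\alpha/3$.

## 3 Certified Stopping without a Correction

Let $p=1/2$. By Proposition 1, no common threshold below $2/\alpha$ is valid. The obstruction is a pair of answers with probability $1/2$ each, and the sight of a third answer rules this out. Yet lowering the threshold whenever a third answer appears would be unsafe, because a very rare third answer appears eventually. We therefore look for it only within a window.

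**Stopping rule.** A *dissent* from $a$ is a response whose answer is not $a$. For $\alpha\le1/8$, put
$$s=\log_2(1/\alpha),\qquad t=\lfloor(s+1)/2\rfloor\ge2 .$$
Call $a$ *split* at time $n$ if two of its first $t$ dissents have been drawn by time $n$ and carry different answers. The rule **e-Split** certifies $a$ at time $n$ if
$$\max_{i\le n}E_i^{(a)}\ \ge\ \begin{cases}1/\alpha&\text{if $a$ is split at time $n$},\\ 2/\alpha&\text{otherwise.}\end{cases} \tag{3}$$
It stops at the first time $N$ at which an answer is certified. Pseudocode is in Appendix A.

**Theorem 2 (Certification at the uncorrected threshold).** *Let $p=1/2$ and $\alpha\le1/8$. For every answer distribution and all bets, the following hold.*

*(a) e-Split satisfies $\mathbb EV\le\alpha$.*

*(b) On every sample path, it stops no later than e-RWSC with the same bets.*

*(c) Suppose that $a^\star$ is dominant and that the third-largest answer probability $\theta_{(3)}$ is positive. Let $\tau^\star=\inf\{n:E_n^{(a^\star)}\ge1/\alpha\}$ be the stopping time of the test that is told $a^\star$ in advance. Then*
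$$\mathbb P(N\ne\tau^\star)\le\alpha+2(2\alpha)^\kappa,\qquad \kappa=\tfrac12\log_2\frac1{1-\theta_{(3)}} .$$

*The window is maximal: if $s$ is an integer and $t$ is replaced by any larger integer, then some distribution and bets give $\mathbb P(V\ge1)>\alpha$.*

*Proof sketch.* The sequence of dissenting answers is independent of the positions at which dissents occur. We may therefore reveal it at time zero, which fixes the final threshold of $a$, and then apply Lemma 1. If $b$ is another frequent answer, the early dissents from $a$ may all equal $b$, and the higher threshold then reduces the error of $a$. With $e_a=(2\theta_a)^{2t-1}$, each null answer costs $\alpha e_a$ and each pair returns at least $\alpha e_ae_b$. This brings the total down to $\alpha$.

**Remark 2.** The bets are arbitrary, so the reward model still cannot affect validity. Our proofs do use the i.i.d. assumption more fully than the original union bound, which needs only $\mathbb P(A_n=a\mid\mathcal F_{n-1})\le p$ for null answers. We make no claim for a policy that changes during sampling.

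### 3.1 The exact price of an unknown target

We now allow any $p$, and we compete against all rules, whether or not they bet.

**Known-target benchmark.** Write $\mathbb P_u$ for the law of i.i.d. Bernoulli$(u)$ bits. A *test of level $\beta$* is a possibly randomized stopping time $\tau$ for the bits with $\mathbb P_p(\tau<\infty)\le\beta$. For $u\in(p,1)$, let
$$T_u(\beta)=\inf\{\mathbb E_u\tau:\ \tau\text{ has level }\beta\}.$$
This is the best expected sample size when both the target and its probability are known.

**Lemma 2 (The benchmark).** *Let $D=d_{\mathrm{KL}}(u\|p)$ be the Bernoulli divergence. For $\beta\in(0,1)$ and $\varepsilon\in[0,\frac12]$,*
$$\frac{\log(1/\beta)}D\le T_u(\beta)\le\frac{\log(1/\beta)+\log(u/p)}D,\qquad T_u((1-\varepsilon)\beta)\le T_u(\beta)+\frac{2\varepsilon\log(2u/p)}D .$$

**Rules and multiplicity.** A *rule* is a stopping time $N$ together with an output $\hat a$. It is *$\alpha$-valid* if $\mathbb P(N<\infty,\ \theta_{\hat a}\le p)\le\alpha$ for every policy. It is *symmetric* if it uses only the answers and independent randomness, and renaming the answers by a bijection $\psi$ turns $(N,\hat a)$ into $(N,\psi(\hat a))$ in distribution.

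For an answer $a^\star$ with $u=\theta_{a^\star}\in(p,1)$, define
$$m=m(\theta)=1+\#\Bigl\{b\ne a^\star:\ \frac{\theta_b}{1-u}=q\Bigr\},\qquad q=\frac p{1-p}. \tag{4}$$
If we lower $\theta_{a^\star}$ to $p$ and rescale the other probabilities proportionally, then $m$ answers land exactly on $p$.

**Stopping rule.** Let $(\tau_\beta)_{0<\beta<1}$ be any family of tests, with $\tau_\beta$ of level $\beta$. Put
$$\ell=\bigl\lceil\sqrt{\log(1/\alpha)}\,\bigr\rceil,\qquad \delta=\ell^{-1/3},\qquad K=\lfloor1+2/q\rfloor,$$
and take $\alpha$ small enough that $4\delta\le q$. Define
$$\eta=2e^{-\ell\delta^2/2},\qquad \xi=\Bigl(1-\frac{(1-p)^2\delta}p\Bigr)^{\ell-1},\qquad \alpha'=\frac{\alpha}{1+(\eta+\xi)/p}.$$
Then $\alpha'/\alpha\to1$ as $\alpha\to0$. Let $\hat\nu^{(a)}$ be the empirical distribution of the answers of the first $\ell$ dissents from $a$, and let
$$M_a=1+\#\{b\neq a:\ |\hat\nu_b^{(a)}-q|\le2\delta\}.$$
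Every counted answer has $\hat\nu_b^{(a)}\ge q/2$, so $M_a\le K$. The rule **Count-and-Test** certifies $a$ at time $n$ if both of the following hold.

1. $\sum_{i\le n}X_i^{(a)}\ge pn+\ell$.
2. The test $\tau_{\alpha'/M_a}$, run on $(X_i^{(a)})_i$, has stopped by time $n$. If fewer than $\ell$ dissents have been drawn, all the tests $\tau_{\alpha'/j}$ with $j\le K$ must have stopped.

The rule stops at the first certification. All answers share the same random seeds, and ties go to the answer that appeared first, so the rule is symmetric.

**Theorem 3 (Optimal sample size up to a vanishing term).** *Count-and-Test is $\alpha$-valid. Fix a distribution with $u=\theta_{a^\star}\in(p,1)$, and let $\alpha\to0$.*

*(a) If $\mathbb E_u\tau_\beta=O(\log(1/\beta))$ as $\beta\to0$, then Count-and-Test satisfies $\mathbb EN\le\mathbb E_u\tau_{\alpha'/m}+o(1)$.*

*(b) If $a^\star$ is the only dominant answer, then*
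$$\inf_{\text{symmetric $\alpha$-valid rules}}\mathbb EN\ =\ T_u(\alpha/m)+o(1).$$
*When $m=1$, the same holds for the infimum over all $\alpha$-valid rules, including those that use rewards or favor particular answers.*

*Proof sketch.* Condition 1 makes answers well below $p$ negligible, and $M_a$ counts the remaining ones. The count is independent of the bits being tested, and it is typically available long before the test stops. Conversely, at the rescaled distribution described after (4), a symmetric rule must divide its error equally among $m$ null answers.

**Remark 3.** In part (a), one rule serves all distributions, and the tests need not know $u$. In part (b), as in the benchmark $T_u$, a rule may be tuned to $u$, although it must be valid everywhere. The $o(1)$ terms are for a fixed distribution and are not uniform in $\theta$.

**Proposition 2 (Majorities).** *Let $p=1/2$, $u=\theta_{a^\star}\in(\frac12,1)$ and $\alpha\to0$. If exactly two answers are possible, the optimum over symmetric $\alpha$-valid rules is $T_u(\alpha/2)+o(1)$. If at least three are possible, the optimum is $T_u(\alpha)+o(1)$, whereas e-RWSC with an unlimited budget and any bets has*
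$$\mathbb EN\ge T_u(\alpha)+\frac{\log(1/u)}{d_{\mathrm{KL}}(u\|1/2)}-o(1).$$

## 4 Numerical Comparison

The numbers in this section are computed from the results above. We have not run experiments on language models.

**Thresholds.** The table shows the wealth needed for certification at the default setting of Singh and Ray Chowdhury, $\alpha=0.1$ and $p=1/2$.

| Rank of the answer | 1 | 2 | 3 | 4 |
|---|---|---|---|---|
| e-RWSC | 20 | 60 | 120 | 200 |
| e-Split, before a split | 20 | 20 | 20 | 20 |
| e-Split, after a split | 10 | 10 | 10 | 10 |
| Target known in advance | 10 | 10 | 10 | 10 |

Here $t=2$, so an answer is split exactly when its first two dissents differ. If dissent is spread evenly over four answers, this happens with probability $3/4$.

**Responses saved.** The asymptotic gap in Proposition 2 exceeds $25$ responses at $u=0.6$ and $119$ responses at $u=0.55$. It grows without bound as $u\downarrow1/2$.

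## 5 Conclusion

Certifying a dominant answer from an unbounded set does not require dividing the error level among all answers. Only the largest $1/p$ weights count, and for majorities a short look at the dissenters justifies the uncorrected threshold. In the limit, an unknown majority answer costs no more responses than a known one, provided that at least three answers are possible. The gain is additive, because the leading rate was already optimal. As in earlier work, the certificate concerns the policy's distribution and says nothing about whether the answer is true.

## A Pseudocode

This version of e-Split starts betting on an answer after its first appearance. Any predictable bets can be used, including the reward-informed bets of e-RWSC.

```
Algorithm 1: e-Split
Input: level alpha <= 1/8, betting strategy, budget N_max
t <- floor((1 + log2(1/alpha)) / 2);  Seen <- {}
for n = 1, ..., N_max:
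    for a in Seen: choose lambda[a] in [0, 2] from y_1, ..., y_{n-1}
    draw y_n, with answer A_n
    for a in Seen:
        E[a]    <- E[a] * (1 + lambda[a] * (1{A_n = a} - 1/2))
        Peak[a] <- max(Peak[a], E[a])
        if A_n != a and length(Dissent[a]) < t: append A_n to Dissent[a]
    if A_n not in Seen:
        add A_n to Seen;  E[A_n] <- 1;  Peak[A_n] <- 1
        Dissent[A_n] <- (A_1, ..., A_{min(t, n-1)})
    for a in Seen:
        bar <- 1/alpha if Dissent[a] has two distinct entries, else 2/alpha
        if Peak[a] >= bar: return a (certified)
return an uncertified fallback answer
```

## B Deferred Proofs

Besides Wald's identity, we use three standard inequalities.

- **Ville (1939).** A nonnegative supermartingale started at $1$ ever reaches $z>0$ with probability at most $1/z$.
- **Hoeffding.** A Binomial$(n,u)$ variable differs from $nu$ by at least $n\varepsilon$ with probability at most $2e^{-2n\varepsilon^2}$.
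- **DKW (Massart, 1990).** The empirical distribution function of $n$ i.i.d. real variables differs somewhere from the true one by more than $\varepsilon$ with probability at most $2e^{-2n\varepsilon^2}$.

### Proof of Lemma 1

We work conditionally on $\mathcal G_\sigma$ and start at time $\sigma$, where $E_\sigma=1$.

*(a)* Let $\gamma=\log\theta/\log p\ge1$, so that $p^\gamma=\theta$. With $\mu=p\lambda_n\in[0,1]$, the $n$-th factor of (1) is $1-\mu+\mu X_n/p$. Convexity of $z\mapsto z^\gamma$ gives
$$(1-\mu+\mu X_n/p)^\gamma\le1-\mu+\mu X_n/\theta .$$
The right side has conditional mean $1$, so $E_n^\gamma$ is a supermartingale. By Ville's inequality,
$$Q\le v^\gamma=\theta^{\log v/\log p}=v\rho^{\log v/\log p}.$$
If $v\le p$, the last exponent is at least $1$.

*(b)* Let $\gamma'=\log(1-\theta)/\log(1-p)\in(0,1]$. Let $R_n=(1-vE_n)_+^{\gamma'}$, stopped on reaching $0$. We claim that $R_n$ is a submartingale.

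Suppose that $W=vE_{n-1}<1$, and put $\mu=\lambda_nW(1-p)/(1-W)\ge0$. Then
$$1-vE_n=(1-W)\Bigl[1-\mu+\mu\,\frac{1-X_n}{1-p}\Bigr].$$
If $\mu>1$, the positive part of the bracket is at least its value at $\mu=1$, for both values of $X_n$. It therefore suffices to treat $\mu\le1$. Concavity of $z\mapsto z^{\gamma'}$ then gives
$$\Bigl[1-\mu+\mu\,\frac{1-X_n}{1-p}\Bigr]^{\gamma'}\ge1-\mu+\mu\,\frac{1-X_n}{1-\theta}.$$
The right side has conditional mean $1$, which proves the claim.

We have $R_n\le1$, and $R_n=0$ once $vE$ has reached $1$. Hence $1-Q\ge(1-v)^{\gamma'}$. For $v\ge p$, put $s'=\log(1-v)/\log(1-p)\ge1$. Then
$$(1-v)^{\gamma'}=(1-v)\Bigl(\frac{1-\theta}{1-p}\Bigr)^{s'}\ge(1-v)\,\frac{1-\theta}{1-p}=(1-v)\Bigl(1+\frac{(1-\rho)p}{1-p}\Bigr).$$
Rearranging gives (b). ∎

### Proof of Theorem 1

Put $v_a=\alpha w_a$. Since $w_a\le h/p+(w_a-h)_+$ for every $h\ge0$, we have $w_a\le1$ and $v_a<1$. For a null answer $a$, let $Q_a$ be the conditional probability, given $\mathcal F_{\sigma_a}$, that $a$ is ever certified. By the tower property and Tonelli's theorem, $\mathbb EV=\mathbb E\sum_{a\text{ null}}Q_a$.

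There are countably many answers, so the bounds of Lemma 1 hold for all null answers on almost every path. Fix such a path with $\|w\|_{(1/p)}\le1$. Consider any $H\ge0$ with
$$\Phi(H):=\frac Hp+\sum_a(v_a-H)_+\le1 .$$
Such values exist, because $\inf_H\Phi(H)=\alpha\|w\|_{(1/p)}\le\alpha<1$. We claim that every null answer satisfies
$$Q_a\le H\rho_a+(v_a-H)_+. \tag{5}$$

- If $v_a=0$, then $Q_a=0$.
- If $0<v_a\le p$, then $Q_a\le\rho_av_a$ by Lemma 1(a). This implies (5), because $\rho_a\le1$.
- If $v_a>p$, then $\Phi(H)\le1$ gives $H\le p<v_a$ and $H/p+v_a-H\le1$. Thus $H\le(1-v_a)p/(1-p)$. Lemma 1(b) now gives $Q_a\le v_a-(1-\rho_a)H$, which is (5).

Summing (5) and using $\sum_a\rho_a=1/p$ gives $\sum_{a\text{ null}}Q_a\le\Phi(H)$. Taking the infimum over $H$ bounds the sum by $\alpha\|w\|_{(1/p)}\le\alpha$. This holds on almost every path, so $\mathbb EV\le\alpha$. ∎

### Proof of Proposition 1

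*Upper bound.* Since $\alpha w_j\le p$ for all $j$, Lemma 1(a) gives
$$\mathbb EV\le\alpha\,\mathbb E\sum_{a\text{ null}}\rho_aw_{J(a)}\le\alpha\Bigl(kw_k+\sum_j(w_j-w_k)_+\Bigr)=\alpha\sum_{j\le k}w_j .$$

*Lower bound.* Take the uniform distribution on $k$ answers, all of which are null. Place no bets until all $k$ have appeared. Then bet $c/p$ on every answer for one round, and let $b$ be the answer drawn. Its rank is uniform on $\{1,\dots,k\}$. Its capital $W=\alpha w_{J(b)}E^{(b)}$ now equals $\alpha w_{J(b)}g<1$, where $g=1+c(k-1)$.

From then on, bet only on $b$, with $\lambda=\min\{c/p,\ (1-W)/(W(1-p))\}$ whenever $W>0$. The capital is a martingale in $[0,1]$, and each agreement takes it from $W$ to $\min\{1,gW\}$. It converges, and agreements occur infinitely often. So it either tends to $0$ or reaches $1$ in finite time. By bounded convergence, it reaches $1$ with conditional probability $\alpha w_{J(b)}g$. Therefore
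$$\mathbb P(V\ge1)=\frac gk\,\alpha\sum_{j\le k}w_j .$$
Letting $c\uparrow1$ completes the proof. ∎

### The dissent sequence

For an answer with $\theta_a<1$, let $Z^{(a)}$ be the infinite sequence of answers of its dissents, in order. Put $\nu_b^{(a)}=\theta_b/(1-\theta_a)$ for $b\ne a$.

**Lemma 3.** *The sequence $Z^{(a)}$ is i.i.d. with law $\nu^{(a)}$ and is independent of $(X_n^{(a)})_n$. With $\mathcal G_n=\mathcal F_n\vee\sigma(Z^{(a)})$, we have $\mathbb P(X_n^{(a)}=1\mid\mathcal G_{n-1})=\theta_a$.*

*Proof.* Generate three independent i.i.d. sequences: Bernoulli$(\theta_a)$ bits, responses conditioned to have answer $a$, and responses conditioned to have another answer. At time $n$, take the next unused response from the second sequence if the $n$-th bit is $1$, and from the third otherwise. The resulting responses have the correct joint law. The sequence $Z^{(a)}$ is a function of the third sequence alone. The $\sigma$-field $\mathcal G_{n-1}$ is determined by the two response sequences and the first $n-1$ bits, so it is independent of the $n$-th bit. ∎

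### Proof of Theorem 2

Here $\rho_a=2\theta_a$ and $\sum_a\rho_a=2$.

*(i) The error of one answer.* Fix a null answer $a$. By Lemma 3, its first $t$ dissents all carry the same answer with probability
$$C_a=\sum_{b\ne a}\Bigl(\frac{\rho_b}{2-\rho_a}\Bigr)^t .$$
Let $v=\alpha/2$ on that event and $v=\alpha$ otherwise. Then $v$ is measurable with respect to $\mathcal G_0=\sigma(Z^{(a)})$, and certification of $a$ implies that $vE_n^{(a)}\ge1$ for some $n$. The bets remain predictable in the larger filtration. Lemma 1(a) with $\sigma=0$ therefore gives
$$\mathbb P(a\text{ is certified})\le(1-C_a)\,\alpha\rho_a^s+C_a\,\frac\alpha2\,\rho_a^{s+1}=\alpha\rho_a^s\Bigl[1-\tfrac12(2-\rho_a)^{1-t}\sum_{b\ne a}\rho_b^t\Bigr].$$
The bracket is nonnegative, $\rho_a\le1$ and $s\ge2t-1$. So we may replace $\rho_a^s$ by $e_a:=\rho_a^{2t-1}$. Also $\rho_a(2-\rho_a)\le1$, which gives $(2-\rho_a)^{1-t}\ge\rho_a^{t-1}$. Hence
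$$\frac1\alpha\,\mathbb P(a\text{ is certified})\le e_a-\frac12\sum_{b\ne a}\rho_a^{3t-2}\rho_b^t. \tag{6}$$

*(ii) Summing over answers.* If there is no null answer, then $V=0$. Otherwise, let answer $1$ be a most probable null answer, and let $\mathcal B$ be the set of the other null answers. Sum (6) over the null answers. Among the subtracted terms, keep only those indexed by $(1,b)$ or $(b,1)$ with $b\in\mathcal B$. By the AM–GM inequality,
$$\tfrac12\bigl(\rho_1^{3t-2}\rho_b^t+\rho_b^{3t-2}\rho_1^t\bigr)\ge(\rho_1\rho_b)^{2t-1}=e_1e_b .$$
Therefore
$$\frac{\mathbb EV}\alpha\le e_1+(1-e_1)\sum_{b\in\mathcal B}e_b .$$
Since $2t-1\ge2$ and $\rho_b\le\rho_1\le1$ for $b\in\mathcal B$,
$$\sum_{b\in\mathcal B}e_b\le\rho_1\sum_{b\in\mathcal B}\rho_b\le\rho_1(2-\rho_1)\le1 .$$
Thus $\mathbb EV\le\alpha$, which proves (a).

*(iii) Stopping time.* Part (b) holds because every threshold of e-RWSC is at least $2/\alpha$.

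For (c), consider the two most probable answers other than $a^\star$. Both occur among the first $t$ responses, except with probability at most $2(1-\theta_{(3)})^t$. This is at most $2(2\alpha)^\kappa$, because $t\ge(s-1)/2$.

When both occur, $a^\star$ is split by time $t$. Since $E_n^{(a^\star)}\le2^n$, we have $\tau^\star\ge s\ge t$. So the first time at which (3) holds for $a^\star$ is exactly $\tau^\star$. Every other answer is null, and by (a) none of them is ever certified, except with probability at most $\alpha$. This proves (c).

*(iv) Maximality of the window.* Let $s$ be an integer and let $t>(s+1)/2$. Take $\theta=(\frac12,\frac12-\varepsilon,\varepsilon)$, so that all three answers are null. Place no bets until each answer has appeared and has $t$ dissents. Afterwards, bet $\lambda=2$ on every answer in every round.

An answer $a$ is then certified exactly when the next $s$ responses all equal $a$ (if it is split), or the next $s+1$ do (if it is not). These events are disjoint for different answers, so
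$$\mathbb P(V\ge1)=\sum_a\theta_a^s\bigl[1-C_a(1-\theta_a)\bigr].$$
As $\varepsilon\downarrow0$, both $C_1$ and $C_2$ equal $1-2t\varepsilon+O(\varepsilon^2)$. Up to $O(\varepsilon^2)$, the first two terms of the sum are $\alpha(\frac12+t\varepsilon)$ and $\alpha(\frac12+(t-1-s)\varepsilon)$. Their total is $\alpha(1+(2t-1-s)\varepsilon)+O(\varepsilon^2)$, which exceeds $\alpha$ for small $\varepsilon$. ∎

### Proof of Lemma 2

The first two bounds follow Wald (1945). Let $\Lambda_n$ be the log-likelihood ratio of $\mathbb P_u$ to $\mathbb P_p$ after $n$ bits. If $\tau$ has level $\beta$ and $\mathbb E_u\tau<\infty$, then a change of measure, Jensen's inequality and Wald's identity give
$$\beta\ge\mathbb P_p(\tau<\infty)=\mathbb E_ue^{-\Lambda_\tau}\ge e^{-D\,\mathbb E_u\tau}.$$
This is the lower bound.

For the upper bound, let $\tau=\inf\{n:\Lambda_n\ge\log(1/\beta)\}$, which has level $\beta$ by Ville's inequality. The increments of $\Lambda$ are at most $\log(u/p)$. Hence
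$$D\,\mathbb E_u(\tau\wedge n)=\mathbb E_u\Lambda_{\tau\wedge n}\le\log(1/\beta)+\log(u/p),$$
and we let $n\to\infty$.

Finally, run a test of level $\beta/2$ with probability $2\varepsilon$, and a test of level $\beta$ otherwise. The mixture has level $(1-\varepsilon)\beta$, so
$$T_u((1-\varepsilon)\beta)\le T_u(\beta)+2\varepsilon\bigl(T_u(\beta/2)-T_u(\beta)\bigr).$$
By the first two bounds, the last difference is at most $\log(2u/p)/D$. ∎

### Proof of Theorem 3

*(i) The effect of condition 1.* Let $\tau$ have level $\beta$, and let $S_n$ be the sum of the first $n$ bits. Put $\tau'=\inf\{n\ge\tau:S_n\ge pn+\ell\}$. For $\theta\in(0,p]$, the log-likelihood ratio of $\mathbb P_\theta$ to $\mathbb P_p$ after $n$ bits is
$$-n\,d_{\mathrm{KL}}(p\|\theta)+(S_n-pn)\log\frac{\theta(1-p)}{p(1-\theta)} .$$
When $S_n-pn\ge\ell$, this is at most $\ell\log(\theta/p)$. Changing measure on each event $\{\tau'=n\}$ and summing gives
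$$\mathbb P_\theta(\tau'<\infty)\le\beta(\theta/p)^\ell .$$

Now fix a null answer $a$. By Lemma 3, $M_a$ is independent of the bits $(X_n^{(a)})_n$ and of the seeds. In either case of condition 2, the test $\tau_{\alpha'/M_a}$ has stopped when $a$ is certified. Conditioning on $M_a$ therefore gives
$$\mathbb P(a\text{ is certified})\le\alpha'\rho_a^\ell\,\mathbb E[1/M_a]. \tag{7}$$

*(ii) Validity.* Enumerate the answers. Each point mass is a difference of two values of the distribution function, so the DKW inequality gives
$$\mathbb P\Bigl(\sup_b|\hat\nu_b^{(a)}-\nu_b^{(a)}|>\delta\Bigr)\le\eta. \tag{8}$$

Let $\mathcal H=\{a:\ p-(1-p)^2\delta\le\theta_a\le p\}$, which is a finite set. The map $z\mapsto z/(1-z)$ has derivative at most $(1-p)^{-2}$ on $[0,p]$. Thus distinct $a,b\in\mathcal H$ satisfy $q-\delta\le\nu_b^{(a)}\le q$.

For $a\in\mathcal H$, it follows that $M_a\ge|\mathcal H|$ outside the event in (8). Hence $\mathbb E[1/M_a]\le1/|\mathcal H|+\eta$. For a null answer outside $\mathcal H$, we have $\rho_a^\ell\le\xi\rho_a$. Summing (7) and using $\sum_a\rho_a=1/p$ gives
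$$\mathbb EV\le\alpha'(1+\eta/p+\xi/p)=\alpha .$$

*(iii) Proof of (a).* Write $L=\log(1/\alpha)$, $\nu=\nu^{(a^\star)}$ and $M=M_{a^\star}$. Let $\tau$ be the test $\tau_{\alpha'/M}$ run on the bits of $a^\star$, and let $S_n$ be their partial sums.

Only finitely many $\nu_b$ exceed $q/2$, so $\inf\{|\nu_b-q|:\nu_b\ne q\}$ is positive. For small $\alpha$ it exceeds $3\delta$, and then $M=m$ outside the event in (8). By independence,
$$\mathbb E\tau\le\mathbb E_u\tau_{\alpha'/m}+\eta\max_{j\le K}\mathbb E_u\tau_{\alpha'/j}=\mathbb E_u\tau_{\alpha'/m}+o(1),$$
because the maximum is $O(L)$ and $\eta\le2\exp(-L^{1/6}/2)$.

Let $d=\min\{u-p,\,1-u\}$ and $n_0=\lceil2\ell/d\rceil=O(\sqrt L)$. Call $n$ *bad* if $S_n<pn+\ell$ or $n-S_n<\ell$. Let $B$ be the least integer $n\ge n_0$ such that no time from $n$ onwards is bad. At time $\max\{\tau,B\}$ both conditions of the rule hold for $a^\star$. Hence
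$$N\le\max\{\tau,B\}\le\tau+(B-n_0)+n_0\mathbf 1\{\tau<n_0\}. \tag{9}$$

If $n\ge n_0$ is bad, then $|S_n-un|\ge nd/2$. Hoeffding's inequality gives
$$\mathbb E(B-n_0)\le\sum_{n\ge n_0}2(n+1-n_0)e^{-nd^2/2}=o(1).$$
The likelihood ratio of $\mathbb P_u$ to $\mathbb P_p$ on $n_0$ bits is at most $p^{-n_0}$, and each test in use has level at most $\alpha$. So $n_0\,\mathbb P(\tau<n_0)\le n_0\,\alpha\,p^{-n_0}=o(1)$. Taking expectations in (9) proves (a).

*(iv) Upper bound in (b).* Choose tests with $\mathbb E_u\tau_\beta\le T_u(\beta)+\beta$. By Lemma 2 they satisfy the hypothesis of (a). Since $\alpha'/\alpha\to1$, Lemma 2 also gives $T_u(\alpha'/m)\le T_u(\alpha/m)+o(1)$.

*(v) Lower bound in (b).* Take a symmetric $\alpha$-valid rule. We may assume that $\mathbb EN<\infty$ under the given policy. We turn the rule into a test.

For each bit, simulate a response from the policy, conditioned on the answer being $a^\star$ if the bit is $1$ and on the answer differing from $a^\star$ otherwise. Feed these responses to the rule. Under $\mathbb P_u$ they follow the original policy. Under $\mathbb P_p$ they are i.i.d. with answer probabilities
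$$\theta'_{a^\star}=p,\qquad \theta'_b=(1-p)\nu_b\quad(b\ne a^\star).$$
By (4), exactly $m$ answers have $\theta'$-probability $p$. They are all null, and exchanging any two of them preserves $\theta'$. By symmetry, the rule outputs each of them with the same probability. Validity then gives
$$\mathbb P_p(N<\infty,\ \hat a=a^\star)\le\alpha/m. \tag{10}$$
When $m=1$, (10) follows from validity alone, so it holds for every $\alpha$-valid rule.

Define a test that stops at $N$ if $\hat a=a^\star$. If the rule outputs another answer, the test continues on the subsequent bits with a test of level $\alpha^2$ and $\mathbb P_u$-mean at most $T_u(\alpha^2)+1$. By (10), the combined test has level $\alpha/m+\alpha^2$.

Under $\mathbb P_u$, every answer other than $a^\star$ is null, so the second stage is needed with probability at most $\alpha$. Therefore
$$T_u(\alpha/m+\alpha^2)\le\mathbb EN+\alpha\bigl(T_u(\alpha^2)+1\bigr)=\mathbb EN+O(\alpha L).$$
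Lemma 2 with $\varepsilon=m\alpha/(1+m\alpha)$ gives $T_u(\alpha/m)\le T_u(\alpha/m+\alpha^2)+O(\alpha)$. Neither error term depends on the rule, which completes the proof. ∎

### Proof of Proposition 2

For $p=1/2$, the answer $a^\star$ is the only dominant one, and $q=1$. By (4), $m=2$ if exactly two answers are possible, and $m=1$ otherwise. Theorem 3(b) gives both optimal values.

The rule e-RWSC is $\alpha$-valid, and it certifies $a^\star$ only if $E^{(a^\star)}$ reaches $2/\alpha$. By Ville's inequality, (10) holds for it with $\alpha/2$ on the right side. The rest of step (v) uses only (10) and validity, so $\mathbb EN\ge T_u(\alpha/2)-o(1)$. Finally, Lemma 2 gives
$$T_u(\alpha/2)-T_u(\alpha)\ge\frac{\log2-\log(2u)}{d_{\mathrm{KL}}(u\|1/2)}=\frac{\log(1/u)}{d_{\mathrm{KL}}(u\|1/2)} .\qquad∎$$
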